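\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\q}{\mathbf{q}}

\title{A Short Proof of the Shifting Regret Bounds\\
for Unbounded Losses and Experts with Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm ConfHedge-1 of V'yugin and Trunov, which runs Fixed Share
with the learning rate of AdaHedge on experts that report confidence levels.
We give a short self-contained proof of their two shifting regret bounds for signed
unbounded losses. It has two ingredients: (1) a truncated logarithm of the weight of
each expert is a potential that telescopes without error terms, although the learning
rate varies; (2) one estimate of the mixability gap, with a free parameter, yields
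both bounds. The proof adds no assumptions and gives a smaller leading factor.
\end{abstract}

\section{Introduction}

We work in the Hedge setting of \citet{FrS97}. At each step a learner distributes a
unit weight among $N$ experts, sees their losses, and pays the weighted average. Its
shifting regret is its excess loss over a sequence of distributions
$\q_1,\dots,\q_T$ that changes $k$ times. The Fixed Share algorithm of \citet{HeW98}
and the more general mixing schemes of \citet{BoW02} were designed for this criterion.
The AdaHedge algorithm of \citet{follow} competes with a fixed expert, but needs no
bound on the losses. Experts that report confidence levels were studied by
\citet{BlM07}.

\citet{VT19} united these three features in the algorithm ConfHedge-1. Their main
theorem is Theorem~\ref{main} below. Their proof, the only one we know, has six lemmas.
Three of them follow relative entropies along the comparison sequence and estimate
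separately the costs of mixing, of switching, and of changing the learning rate.
The other three adapt the analysis of AdaHedge. They use Bernstein's inequality,
a bound on the function $(e^x-x^2/2-x-1)/(xe^x-x^2-x)$, and Jensen's inequality for
a concave function of three variables. We replace all of this by two short lemmas
that rely on no outside result.

The first simplification concerns Fixed Share. We multiply the weight of an expert at
step $t$ by $Nt$, take the positive part of the logarithm, and divide by the learning
rate. After this rescaling the mixing step just adds one to each weight, and after the
truncation a decrease of the learning rate can only raise the potential. So neither
produces an error term. The potential does not involve the comparison vectors, so
switching steps need no separate treatment either.

The closest earlier result is that of \citet{adams}. For a constant learning rate and
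the switching rate $1/t$, they bound the mixloss regret on an interval ending at $t$
by essentially $\ln(Nt)$, and they obtain shifting bounds by adding over intervals.
\citet{CGLS12} also work with logarithms of single weights and allow a variable rate
$\eta_t$, but for a different update, which raises the weights to the power
$\eta_t/\eta_{t-1}$. \citet{OLL17} likewise correct the update so that logarithms
divided by $\eta_t$ telescope. Here the algorithm is left as it is. The recursion
obeyed by our rescaled weights is that of the change detection statistic of
\citet{Shi63} and \citet{Rob66}.

The second simplification concerns the mixability gap. We expand the exponential
around the point lying a fraction $\theta$ of the way from the smallest to the largest
loss of the step. This leads to an expression that is linear in the losses and can be
summed directly. The cumulative variance, the auxiliary function and the concavity
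argument are then not needed, and the two bounds correspond to two values of $\theta$.
We keep from \citet{follow} the splitting of the regret into a mixloss part and a gap,
and the telescoping of the squared gap. Substituting the regret bound into itself at
the end comes from that paper and from \citet{CBMS07}. Our estimate of the exponential
series is the one in the textbook proof of Bernstein's inequality
(see \citealt{BLM13}).

Section~\ref{sec-alg} describes the algorithm and states the bounds.
The proof is in Sections~\ref{sec-main} and~\ref{sec-tech}.
Table~\ref{tab} lists the notation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
$l_{i,t}\in\mathbb R$, \ $p_{i,t}\in[0,1]$ & loss and confidence of expert $i$ at step $t$\\
$l^-_t=\min_i l_{i,t}$, \ $l^+_t=\max_i l_{i,t}$ & extreme losses\\
$s_t=l^+_t-l^-_t$, \ $S_T=\max_{t\le T}s_t$ & range and largest range\\
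$h_t$, \ $m_t$, \ $\delta_t=h_t-m_t$ & learner's loss, mixloss, mixability gap\\
$L^\pm_T$, \ $H_T$, \ $\Delta_T$ & sums of $l^\pm_t$, $h_t$, $\delta_t$ over $1\le t\le T$\\
$\q_t=(q_{1,t},\dots,q_{N,t})$ & comparison vector (a distribution)\\
$K=\ln^*N=\max\{1,\ln N\}$ & numerator of the learning rate\\
\hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\section{Loss allocation algorithm and its regret}\label{sec-alg}

The losses are arbitrary real numbers, and at every step at least one confidence level
is positive. The algorithm of \citet{VT19}, with the Fixed Share scheme
$\alpha_t=1/t$, is as follows.

\medskip
\noindent\textbf{ConfHedge-1}
\smallskip\hrule\medskip
\noindent Start with $w_{i,1}=w^\mu_{i,0}=1/N$ for all $i$, $\Delta_0=0$ and
$\eta_1=\infty$.

\noindent FOR $t=1,\dots,T$

\noindent Observe the $p_{i,t}$, play
$w^*_{i,t}=w_{i,t}p_{i,t}/\sum_j w_{j,t}p_{j,t}$, observe the $l_{i,t}$, and pay
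$h_t=\sum_i w^*_{i,t}l_{i,t}$.

\noindent Form the virtual losses $\hat l_{i,t}=p_{i,t}l_{i,t}+(1-p_{i,t})h_t$ and the
mixloss $m_t=-\frac1{\eta_t}\ln\sum_i w_{i,t}e^{-\eta_t\hat l_{i,t}}$.

\noindent\textbf{Loss Update:} \
$w^\mu_{i,t}=w_{i,t}\,e^{\eta_t(m_t-\hat l_{i,t})}$.

\noindent\textbf{Mixing Update:} \
$w_{i,t+1}=\frac1{N(t+1)}+\frac t{t+1}\,w^\mu_{i,t}$.

\noindent\textbf{Learning Parameter Update:} \
$\Delta_t=\Delta_{t-1}+h_t-m_t$ and $\eta_{t+1}=K/\Delta_t$.

\noindent ENDFOR
\medskip\hrule\medskip

Both $(w_{i,t})_i$ and $(w^\mu_{i,t})_i$ are distributions, and $w_{i,t}>0$.
While $\Delta_{t-1}=0$, we have $\eta_t=\infty$ and the formulas are read as limits,
as in AdaHedge. In particular, $1/\eta_t=0$ and $m_t=\min_i\hat l_{i,t}$ at such steps.

The definition of $h_t$ says that $\sum_i w_{i,t}p_{i,t}(l_{i,t}-h_t)=0$.
Together with the convexity of the exponential, this gives
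\begin{equation}\label{basic}
h_t=\sum_i w_{i,t}\hat l_{i,t},\qquad
l^-_t\le\hat l_{i,t}\le l^+_t,\qquad
l^-_t\le m_t\le h_t\le l^+_t .
\end{equation}
Hence $0\le\delta_t\le s_t$, and $\eta_t$ is nonincreasing.

The confidence shifting regret against $\q_1,\dots,\q_T$ is
\[
R^{(\q)}_T=\sum_{t=1}^T\sum_i q_{i,t}p_{i,t}(h_t-l_{i,t})=H_T-L^{(\q)}_T,
\qquad\text{where}\quad L^{(\q)}_T=\sum_{t=1}^T\sum_i q_{i,t}\hat l_{i,t}.
\]
Put $L^{(\q\pm)}_T=\sum_{t=1}^T\sum_i q_{i,t}
\bigl(p_{i,t}l_{i,t}+(1-p_{i,t})l^\pm_t\bigr)$.
These sums do not depend on the learner, and
\begin{equation}\label{order}
L^-_T\le L^{(\q-)}_T\le L^{(\q)}_T\le L^{(\q+)}_T\le L^+_T .
\end{equation}

\begin{theorem}[\citealt{VT19}]\label{main}
Let $T\ge1$, let $\q_1,\dots,\q_T$ be comparison vectors with $\q_t\ne\q_{t-1}$ for
$k$ values of $t$, and let $\gamma=(k+2)(\ln T+1)$. Then
\begin{align}
R^{(\q)}_T&\le\frac\gamma2\sqrt{K\sum_{t=1}^T s_t^2}
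+\gamma\Bigl(\frac23K+1\Bigr)S_T,\label{b1}\\
R^{(\q)}_T&\le\gamma\sqrt{KS_T\,
\frac{(L^+_T-L^{(\q-)}_T)(L^{(\q+)}_T-L^-_T)}{L^+_T-L^-_T}}
+\gamma\Bigl(\Bigl(\gamma+\frac23\Bigr)K+1\Bigr)S_T.\label{b2}
\end{align}
\end{theorem}

If $L^+_T=L^-_T$, the regret is zero and the fraction is read as zero.
The corollary stated by V'yugin and Trunov comes from the same argument.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main},
\begin{align}
R^{(\q)}_T&\le\gamma\sqrt{KS_T(L^{(\q+)}_T-L^-_T)}
+\gamma\bigl((\gamma+\tfrac23)K+1\bigr)S_T,\label{c1}\\
R^{(\q)}_T&\le\gamma\sqrt{KS_T(L^+_T-L^{(\q-)}_T)}
+\gamma\bigl(\tfrac23K+1\bigr)S_T,\label{c2}\\
R^{(\q)}_T&\le\gamma\sqrt{KS_T(L^+_T-L^-_T)}
+\gamma\bigl(\tfrac23K+1\bigr)S_T.\label{c3}
\end{align}
\end{corollary}

Our proof shows that in all five bounds $\gamma$ can be replaced by
\[
\gamma^*=1+(k+1)\frac{\ln(NT)}K\le1+(k+1)(\ln T+1)\le\gamma .
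\]
For example, $\gamma^*=O(k+1)$ when $T$ is at most a fixed power of $N$.

\section{Conclusion}

The regret bounds for ConfHedge-1 reduce to two one-step inequalities,
\eqref{step1} and \eqref{step2} below. The first uses only that the learning rate is
nonincreasing, and the second does not depend on the mixing scheme. The term of
\eqref{b2} that is quadratic in $k$ comes from the single summand
$(1-2\theta)R^{(\q)}_T$ in \eqref{sum}. This summand is nonpositive when $\theta=1$,
which accounts for the difference between \eqref{c1} and \eqref{c2}. We do not address
the question of V'yugin and Trunov whether the quadratic term is necessary.

\appendix

\section{Main lemma}\label{sec-main}

\begin{lemma}\label{lem1}
$R^{(\q)}_T\le\gamma^*\Delta_T$.
\end{lemma}

\begin{proof}
Put $u_{i,t}=Nt\,w^\mu_{i,t}$, so that $u_{i,0}=0$. The initialization and the Mixing
Update then read $Nt\,w_{i,t}=1+u_{i,t-1}$. Define the potential
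\[
\Phi_{i,t}=\frac1{\eta_t}\ln\max\{1,u_{i,t}\},\qquad\Phi_{i,0}=0 .
\]
If $\eta_t<\infty$, the Loss Update and the inequality $\eta_t\le\eta_{t-1}$ give
\begin{equation}\label{step1}
m_t-\hat l_{i,t}=\frac{\ln u_{i,t}}{\eta_t}-\frac{\ln(1+u_{i,t-1})}{\eta_t}
\le\Phi_{i,t}-\Phi_{i,t-1}.
\end{equation}
If $\eta_t=\infty$, then $m_t-\hat l_{i,t}\le0=\Phi_{i,t}-\Phi_{i,t-1}$ as well.

For $t\le T$ we have $u_{i,t}\le NT$, and so $0\le\Phi_{i,t}\le\Delta_T\ln(NT)/K$.
Hence the sum of $m_t-\hat l_{i,t}$ over any subinterval of $\{1,\dots,T\}$ is at most
$\Delta_T\ln(NT)/K$. On each of the $k+1$ intervals where $\q_t$ is constant, average
this bound over $i$ with the weights $q_{i,t}$. Adding the results, we get
\[
R^{(\q)}_T-\Delta_T=\sum_{t=1}^T\sum_i q_{i,t}(m_t-\hat l_{i,t})
\le(k+1)\frac{\ln(NT)}K\,\Delta_T .\qedhere
\]
\end{proof}

\section{Technical bounds}\label{sec-tech}

\begin{lemma}\label{lem2}
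Let $\theta\in[0,1]$ and $z_t=(1-\theta)^2(h_t-l^-_t)+\theta^2(l^+_t-h_t)\ge0$. Then
\[
\Delta_T^2\le K\sum_{t=1}^T s_tz_t+\Bigl(\frac23K+1\Bigr)S_T\Delta_T .
\]
\end{lemma}

\begin{proof}
Since $\Delta_T^2=\sum_t(2\Delta_{t-1}\delta_t+\delta_t^2)$ and
$\delta_t^2\le S_T\delta_t$, it is enough to show that
\begin{equation}\label{step2}
2\bigl(\Delta_{t-1}-KS_T/3\bigr)\delta_t\le Ks_tz_t\qquad(1\le t\le T).
\end{equation}
This is trivial if $\Delta_{t-1}\le KS_T/3$. Otherwise $\eta=\eta_t=K/\Delta_{t-1}$ is
finite and $\eta S_T<3$.

Put $x_i=l^-_t+\theta s_t-\hat l_{i,t}$, so that $|x_i|\le S_T$. On $[l^-_t,l^+_t]$
the parabola $y\mapsto(l^-_t+\theta s_t-y)^2$ lies below its chord
$y\mapsto s_t\bigl((1-\theta)^2(y-l^-_t)+\theta^2(l^+_t-y)\bigr)$. By \eqref{basic}, it
follows that $\sum_i w_{i,t}x_i^2\le s_tz_t$. Using $\ln y\le y-1$, and then
$(n+2)!\ge2\cdot3^n$ in the exponential series, we obtain
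\begin{align*}
\eta\delta_t&=\ln\sum_i w_{i,t}e^{\eta x_i}-\eta\sum_i w_{i,t}x_i
\le\sum_i w_{i,t}\bigl(e^{\eta x_i}-1-\eta x_i\bigr)\\
&\le\sum_i w_{i,t}\frac{\eta^2x_i^2}2\sum_{n\ge0}\Bigl(\frac{\eta S_T}3\Bigr)^n
\le\frac{\eta^2s_tz_t}{2(1-\eta S_T/3)} .
\end{align*}
Multiplication by $2K(1-\eta S_T/3)/\eta^2$ gives \eqref{step2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $R^{(\q)}_T>0$, and then $D=L^+_T-L^-_T>0$. By Lemma~\ref{lem1},
$R^{(\q)}_T\le\gamma\Delta_T$; this is the only property of $\gamma$ we use.
For $a,b\ge0$, the inequality $\Delta_T^2\le a+b\Delta_T$ implies
$\Delta_T\le\sqrt a+b$, and therefore $R^{(\q)}_T\le\gamma\sqrt a+\gamma b$.

Take $\theta=1/2$ in Lemma~\ref{lem2}. Then $z_t=s_t/4$, and \eqref{b1} follows.

Now take $\theta=(L^{(\q)}_T-L^-_T)/D$, which lies in $[0,1]$ by \eqref{order}. Then
$H_T-L^-_T=\theta D+R^{(\q)}_T$ and $L^+_T-H_T=(1-\theta)D-R^{(\q)}_T$, so
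\begin{equation}\label{sum}
\sum_{t=1}^T z_t=\theta(1-\theta)D+(1-2\theta)R^{(\q)}_T
\le\theta(1-\theta)D+\gamma\Delta_T .
\end{equation}
As $s_tz_t\le S_Tz_t$, Lemma~\ref{lem2} gives $\Delta_T^2\le a+b\Delta_T$ with
\[
a=KS_T\,\theta(1-\theta)D=KS_T\frac{(L^+_T-L^{(\q)}_T)(L^{(\q)}_T-L^-_T)}D,\qquad
b=\Bigl(\Bigl(\gamma+\frac23\Bigr)K+1\Bigr)S_T .
\]
In view of \eqref{order}, this proves \eqref{b2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Again let $R^{(\q)}_T>0$. For $\theta=1$ we have
$\sum_t z_t=L^+_T-H_T\le L^+_T-L^{(\q-)}_T$, which gives \eqref{c2} in the same way.
Since $L^{(\q-)}_T\ge L^-_T$, the bound \eqref{b2} implies \eqref{c1}, and \eqref{c2}
implies \eqref{c3}.
\end{proof}

V'yugin and Trunov also consider the Uniform Past scheme
$w_{i,t+1}=\frac1{t(t+1)}\sum_{j=0}^{t-1}w^\mu_{i,j}+\frac t{t+1}w^\mu_{i,t}$.
For it, put $u_{i,t}=Nt^2w^\mu_{i,t}$. Keeping only the term $j=0$ of the sum shows that
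$Nt^2w_{i,t}\ge1+u_{i,t-1}$, so \eqref{step1} holds with ``$\le$'' in place of ``$=$''.
All five bounds follow with the factor $1+(k+1)\ln(NT^2)/K$, which is at most their
factor $(2k+3)\ln T+k+2$.

\end{document}
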